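# Joint distribution estimation and Bootstrap for spatial data at a growing number of sites

Claude

*Autonomous unpublished manuscript*

**Abstract** García-Soidán, Menezes and Rubiños (2014) estimated the joint distribution function of a stationary process at a fixed number $k$ of sites, from one realization observed at $n$ random locations. When the sampling density is bounded, their bandwidth condition cannot hold unless $k=o(\log n)$. We construct an estimator whose error bound involves the sites only through their diameter and a smoothness constant. It requires polynomial mixing, Hölder smoothness under simultaneous displacements of the sites, a known trend, and a design density that is known or Hölder continuous. For grids of sites and a sampling density bounded away from zero and infinity, uniformly consistent estimation at given thresholds is possible if and only if $k=o(n)$. With a known design density and summable mixing, we obtain the minimax rate for grids with at least a constant times $\log^2 n$ sites, and for every fixed configuration. At bounded density we also find the order of the logarithm of the risk for grids of all intermediate sizes. Under a stronger mixing condition, the estimator yields a Bootstrap that is consistent in Kolmogorov distance for polynomially many sites.

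**Keywords** Distribution estimation · Minimax rate · Population recovery · Resampling method · Spatial data

**Mathematics Subject Classification** 62G05 · 62G09 · 62M30

## 1 Introduction

Many questions about a spatial process concern several sites at once, such as the probability that a pollutant stays below its limit throughout a region. Answering them by resampling requires an estimate of a joint distribution. Block and multiplier methods for scattered data (Lahiri and Zhu 2006; Kurisu et al. 2024) approximate the laws of averages and regression estimators. Residual resampling (Castillo-Páez et al. 2019) reproduces the trend and the variogram. Texture synthesis (Levina and Bickel 2006; Truquet 2011) recovers joint distributions, but from a complete lattice.

For scattered data, the closest result we know is that of García-Soidán et al. (2014), who extended the kernel approach of Hall and Patil (1994). They average over the $k$-tuples of sampled locations that are close to a translate of the $k$ target sites. Let the sampling region in $\mathbb R^d$ have scale $\lambda$, and call $\rho=n/\lambda^d$ the sampling density. For fixed $k$ and bandwidths $h_j$, their consistency theorem gives

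$$
\text{bias}=O\Big(\sum_{j<k}h_j^2\Big),\qquad \text{variance}=O\Big(\lambda^{-d}+n^{-1}\prod_{j<k}(\rho h_j^d)^{-1}\Big). \tag{1}
$$

If $\rho$ is bounded, both expressions can tend to zero only when $k=o(\log n)$. Beyond that range the sample typically contains no near-translate of the sites.

The aim of this work is to show that near-translates are unnecessary, and to find how many sites can be handled. We assume a known trend, mixing at rate $r^{-a}$, and smoothness of order $\beta$ when all the sites are displaced together. Let $M$ be the number of well-separated windows, each large enough to hold the sites, that fit in the sampling region. With a known design density and $a>d$, we attain the mean squared error

$$
O\Big(\frac1M+\Big(\frac{\log\tau}{\tau}\Big)^{2\beta/d}\Big),\qquad \tau=3+\rho\log M,
$$

at given thresholds, whatever the number of sites. This rate is minimax for grids with at least a constant times $\log^2M$ sites. For grids and $\rho\asymp1$, the admissible range grows from $k=o(\log n)$ to $k=o(n)$, and no estimator goes further. We also describe the passage from few to many sites, and improve the rate given by (1) to the optimal one for fixed $k$ and $a>d$.

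The main tool comes from lossy population recovery, where independent binary strings are seen through random erasures (Dvir et al. 2012; Moitra and Saks 2013; Polyanskiy et al. 2017). Our function $\gamma$ below is a smoothed estimator of the kind introduced by Orlitsky et al. (2016) and applied to erasures by Polyanskiy et al. (2017). The analytic function in Appendix 2 is a variant of the extremal function of the latter paper. Theorem 3 uses approximate inclusion–exclusion (Linial and Nisan 1990; Buhrman et al. 1999). Our contributions are the reduction of one dependent spatial sample to an erasure problem, the resulting rates, and the stationary processes that prove them optimal.

Section 2 presents the estimator and its risk, Section 3 the resampling scheme, and Section 4 two examples. Proofs are in the appendices.

## 2 Multivariate distribution estimators

Let $Z(t)=\mu(t)+Y(t)$, $t\in\mathbb R^d$, with $\mu$ known and $Y$ strictly stationary. We subtract $\mu$ and work with $Y$. We do not centre $Y$, so an unknown constant trend is covered. The finite-dimensional distributions are assumed measurable in the sites. The paths need not be measurable, so a nugget effect is allowed.

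Write $\|\cdot\|$ for the maximum norm, in every dimension. Consider $k\ge2$ sites $s=(s_1,\dots,s_k)$ at mutual distances at least 1, and put $R=1+\max_{i,j}\|s_i-s_j\|$. The target is

$$
F_s(x)=P\big(Y(s_1)\le x_1,\dots,Y(s_k)\le x_k\big).
$$

The following hypotheses will be used.

- **(i)** The data are $Y(t_1),\dots,Y(t_n)$, with $t_i=\lambda u_i$ and $\lambda\ge4R$. The $u_i$ are independent of each other and of $Y$, with density $g_0\le g_+$ on a bounded set $D_0\supset[0,1]^d$. On $[0,1]^d$, $g_0\ge g_-$ for a known $g_->0$.
- **(ii)** For some $a,A>0$ and all $r\ge R$, the $\alpha$-mixing coefficient between the values of $Y$ on two sets of at most $k$ points, at distance at least $r$, is at most $A(R/r)^a$.
- **(iii)** For some $\beta,L>0$, there is a polynomial $P_x$ on $\mathbb R^{dk}$, of degree less than $\beta$, such that $|F_{s+v}(x)-P_x(v)|\le L\|v\|^\beta$ whenever $\|v\|\le1/4$.

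For fixed distinct sites and a constant trend, the mixing and differentiability hypotheses of García-Soidán et al. (2014) imply (ii) and (iii) with $\beta=3$, after a choice of the unit of length. Section 4 gives a model in which $A$ and $L$ do not depend on $k$.

Set

$$
\rho=\frac n{\lambda^d},\qquad M=\Big\lfloor\frac{\lambda}{2R}\Big\rfloor^d,\qquad \tau=3+\rho\log M,\qquad q=\lceil\beta\rceil .
$$

Let $v_a(M)$ equal $M^{-1}$ if $a>d$, $M^{-1}\log M$ if $a=d$, and $M^{-a/d}$ if $a<d$. Unless stated otherwise, constants $c,C>0$ may depend on $d,a,A,\beta,L,g_\pm,D_0$, but not on $n,\lambda,k,s,x$.

Translate the sites into $[1/2,R-1/2]^d$. The *anchors* are the $M$ points $z\in2R\{0,\dots,M^{1/d}-1\}^d$, and the *window* of $z$ is $z+[0,R]^d$. Let $g\ge g_-$ be a working version of $g_0$, with $|g_0/g-1|\le\eta\le1/4$ on $[0,1]^d$. If $g_0$ is known, take $g=g_0$ and $\eta=0$. The estimator has two tuning parameters $h,\sigma>0$ and is built as follows.

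1. Draw $\nu\sim\text{Poisson}(n/2)$. If $\nu>n$ or $qh>1/2$, return 0. Otherwise keep each of the first $\nu$ observations lying in $[0,\lambda]^d$ with probability $g_-/g(t_i/\lambda)$.
2. For each $z$ and $j$, consider the open box of side $h$ centred at $z+s_j$. If it contains kept observations, choose one at random. Let $W_z$ be the number of indices $j$ whose chosen value exceeds $x_j$.
3. Put $p=1-\exp(-g_-\rho h^d/2)$. With $\Lambda\sim\text{Poisson}(\sigma)$, define
$$
\gamma(l)=\begin{cases}(1-1/p)^l,&p\ge1/2,\\ (1-1/p)^l\,P(\Lambda\ge l),&p<1/2,\end{cases}
\qquad \bar\gamma_h=\frac1M\sum_z\gamma(W_z),
$$
where $\gamma(0)=1$.
4. Repeat steps 2 and 3 with sides $2h,\dots,qh$. Let $\hat F_s(x)$ be $\sum_{i=1}^q(-1)^{i-1}\binom qi\bar\gamma_{ih}$, truncated to $[0,1]$.

Most boxes may be empty. An empty box acts as an erased coordinate, and the alternating signs of $\gamma$ correct for the exceedances that were missed.

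**Theorem 1** *Assume (i)–(iii) and fix $\kappa\in(0,1/4]$. Take*

$$
h^d=\frac{32\beta}{d\,g_-\kappa}\,\frac{\log\tau}{\tau},\qquad \sigma=\frac{2\beta}d\log\tau .
$$

*Then, for every $k$,*

$$
E\big(\hat F_s(x)-F_s(x)\big)^2\le C\,v_a(M)+C(1+L)^2\Big\{\Big(\frac{\log\tau}\tau\Big)^{2\beta/d}+M^{2\kappa}\eta^2\Big\}, \tag{2}
$$

*where $C$ depends only on $d,a,A,\beta,g_-,\kappa$.*

*Remark 1* Suppose that $g_0$ is unknown but Hölder of order $\chi\le1$ on $[0,1]^d$. Use half of the locations to form a histogram with about $\sqrt n$ cubic bins, and let $g$ be its maximum with $g_-$. By Bernstein's inequality, $\eta\le Cn^{-\chi/(5d)}$ with probability at least $1-1/n$. Apply Theorem 1 to the other half, with $\kappa=\chi/(20d)$. The bound is trivial unless $\rho\log M\ge1$, and in that case $M\le n^2$. Hence ignorance of $g_0$ costs an additive $O(n^{-\chi/(5d)})$, which is negligible when $\rho$ is bounded.

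Let $\mathcal R$ be the minimax mean squared error for $F_s(x)$, over all strictly stationary processes satisfying (ii) and (iii) with given $a,A,\beta,L$. Estimators may be randomized and may use $g_0$. By a *grid* we mean $s=\{1,\dots,R\}^d$, so that $k=R^d$.

**Theorem 2** *Assume (i), let $s$ be a grid and let $A\ge9^a$. Then $\mathcal R\ge c/M$. Moreover, there is a constant $K_0$ such that, if $k\ge K_0\log^2M$, then $\mathcal R\ge c(\log\tau/\tau)^{2\beta/d}$. For such $k$ and $a>d$, therefore,*

$$
\mathcal R\asymp\frac1M+\Big(\frac{\log\tau}\tau\Big)^{2\beta/d}.
$$

A grid has $M\asymp\lambda^d/k$, so Theorems 1 and 2 give the following thresholds.

**Corollary 1** *Consider a sequence of problems as in Theorem 2, with any $a>0$.*

*(a) If $\rho$ stays between two positive constants, then $\mathcal R\to0$ if and only if $k=o(n)$.*

*(b) If $k\ge K_0\log^2M$, then $\mathcal R\to0$ if and only if $M\to\infty$ and $\rho\log M\to\infty$.*

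By Remark 1, part (a) remains true for an unknown Hölder design density. The next result covers grids of every size, on a logarithmic scale.

**Theorem 3** *In the setting of Theorem 2, let $\rho$ lie between two positive constants, on which the constants below may depend. For all $M\ge M_0$ and all $k$,*

$$
\log\frac1{\mathcal R}\asymp\frac{\log M}{k}+\Big(\frac{\log^2M}{k}\Big)^{1/3}+\log\log M. \tag{3}
$$

*The upper bound on $\mathcal R$ contained in (3) holds for every configuration of sites.*

Optimizing (1) gives only the first term of (3). That term ceases to dominate once $k\gg\sqrt{\log M}$.

For fixed $k$, the design density need not be known or smooth.

**Theorem 4** *Fix $s$, and let the constants depend on it. Put $N=n\rho^{k-1}$ and $D=d(k-1)$. Under (i)–(iii), the estimator of Appendix 4, which does not use $g_0$, has mean squared error at most*

$$
C\big\{v_a(M)+N^{-2\beta/(2\beta+D)}\big\}.
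$$

*If $a>d$ and $A\ge9^a$, then $\mathcal R\asymp\min\{1,\ \lambda^{-d}+N^{-2\beta/(2\beta+D)}\}$.*

*Remark 2* The best mean squared error obtainable from (1) is $\lambda^{-d}+N^{-4/(4+D)}$. Under the same smoothness and $a>d$, Theorem 4 replaces the exponent by the optimal $6/(6+D)$. For $a\le d$, our term $v_a(M)$ is larger than the $\lambda^{-d}$ in (1). The sketch leading to (1) uses a covariance integral whose convergence does not follow from (ii) in that case.

*Remark 3* The lower bounds refer to the class defined by (ii) and (iii). In this class the range of dependence may be of order $R$, and smoothness is imposed only at the thresholds $x$. We make no optimality claim for smaller classes.

## 3 Bootstrap approaches

The function $\hat F_s$ need not be a distribution function, so we project it before resampling. This requires control over all thresholds at once, and a stronger form of mixing.

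Select $m\ge2$ of the windows, and take $k$ points in each. Let $b$ be the supremum, over these points, of the total variation distance between the joint law of the $m$ resulting vectors and the product of their laws. Thus $b=0$ if the selected windows are farther apart than the range of dependence. Put

$$
M_*=\frac m{k\log m},\qquad \tau_*=3+\rho\log M_* .
$$

The resampling scheme is as follows.

1. Compute $\hat F_s$ by averaging over the $m$ selected anchors, with $\kappa=1/4$ and with $\tau_*$ in place of $\tau$. Use the same chosen observations for all $x$.
2. Let $\tilde F_s$ minimize $\sup_x|H(x)-\hat F_s(x)|$ over distribution functions $H$. Appendix 5 shows that this is a finite linear program with a discrete solution.
3. Draw $(Y_1^*,\dots,Y_k^*)$ from $\tilde F_s$ and set $Z^*(s_j)=\mu(s_j)+Y_j^*$.

**Theorem 5** *Assume (i) with $g_0$ known, (iii) for every $x$, and $M_*\ge2$. Then*

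$$
E\sup_x\big|\tilde F_s(x)-F_s(x)\big|^2\le C\Big\{\frac1{M_*}+\Big(\frac{\log\tau_*}{\tau_*}\Big)^{2\beta/d}+b\Big\}.
$$

Let $T=\max_j\phi_j(Z(s_j))$, with the $\phi_j$ continuous and nondecreasing. The events $\{T\le y\}$ are orthants, so the same bound holds for the distribution function of $T$ and that of its Bootstrap version, uniformly in the $\phi_j$.

For a grid, $\rho\asymp1$ and a fixed finite range, we can take $m\asymp n/k$ and $b=0$. The Bootstrap is then consistent whenever $k=o(\sqrt{n/\log n})$. The linear program has size exponential in $k$, and we do not claim that this step is computationally efficient.

## 4 Application examples

Both examples are analytical. They use a grid and a known design density.

### 4.1 Moving maxima

Let $Y(t)=\max_i\zeta_i\varphi(t-w_i)$, where $(\zeta_i,w_i)$ is a Poisson process with intensity $\zeta^{-2}d\zeta\,dw$ and $\varphi$ is the density proportional to $e^{-\|t\|}$. For positive thresholds,

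$$
F_s(x)=\exp\Big\{-\int\max_j\frac{\varphi(s_j-w)}{x_j}\,dw\Big\}.
$$

A displacement $v$ changes the logarithm of the integral by at most $\|v\|$. The map $y\mapsto\exp(-e^y)$ is $e^{-1}$-Lipschitz, so (iii) holds with $\beta=1$ and $L=1/e$, for all $k$ and $x$.

By Dombry and Eyi-Minko (2012, Corollary 2.2), the absolute regularity coefficient between two disjoint finite sets is at most

$$
4\sum_{t,t'}\int\min\{\varphi(t-w),\varphi(t'-w)\}\,dw\le C\sum_{t,t'}e^{-\|t-t'\|/4},
$$

where $t$ and $t'$ range over the two sets. Since $k\le R^d$, (ii) holds for every $a$, with $A$ independent of $k$. Using all the windows gives $b\le C(kM)^2e^{-R/4}$.

Let $\rho\asymp1$ and $k\asymp n^{\epsilon}$. The root mean squared error is $O((\log\log n/\log n)^{1/d})$ at given thresholds for every $\epsilon\in(0,1)$. The Bootstrap has the same rate in Kolmogorov distance for every $\epsilon\in(0,1/2)$.

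### 4.2 Gaussian processes

Let $Y$ be Gaussian with a spherical variogram, with or without a nugget. The range is finite, so (ii) holds. A displacement $v$ changes each entry of the covariance matrix by at most $C\|v\|$.

Chernozhukov et al. (2022) showed that two centred Gaussian distribution functions on $\mathbb R^k$, with variances bounded below and covariance entries differing by at most $\Delta$, differ by at most $C\sqrt\Delta\log k$. Hence (iii) holds with $\beta=1/2$ and $L=C\log k$.

By (2), the estimator is consistent at $\rho\asymp1$ when $k$ is any power of $\log n$. It is also consistent for $k\asymp n^\epsilon$, $\epsilon<1$, when $\rho\asymp(\log n)^{2d}$.

## 5 Conclusions

Under the stated hypotheses, a joint distribution function can be estimated from scattered data even when no translate of the sites has been approximately observed. For grids at a density bounded away from zero and infinity, the limit at given thresholds is $k=o(n)$. The rate for large grids is then logarithmic, and Theorem 2 shows that this is unavoidable.

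The tuning uses $\beta$ and the trend is taken as known. Adaptation to both, an efficient resampling algorithm, and the exact range of $k$ for consistency in Kolmogorov distance remain open.

## Appendix 1: Proof of Theorem 1

We first bound the risk for a general function $\gamma$ in step 3.

**Lemma 1** *Let $qh\le1/2$. Suppose that, for each of the $q$ box sides, $|\gamma|\le G$ on $\{0,\dots,k\}$ and*

$$
\big|E\gamma(\xi_1+\dots+\xi_w)-I_{\{w=0\}}\big|\le\delta \tag{4}
$$

*for all $0\le w\le k$ and all independent Bernoulli variables $\xi_j$ with means in $[(1-\eta)p,(1+\eta)p]$. Then the mean squared error is at most*

$$
C\big\{(1+L)^2(h^{2\beta}+\eta^2)+\delta^2+G^2/M+v_a(M)\big\}+e^{-n/6}.
$$

*Proof* We may assume $\delta\le1$. Extend the sample to an infinite sequence and ignore the restriction $\nu\le n$. Since $P(\nu>n)\le e^{-n/6}$, this accounts for the last term. The kept locations now form a Poisson process on $[0,\lambda]^d$, with intensity within a factor $1\pm\eta$ of $g_-\rho/2$.

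Fix one box side, written $h$ for the moment. The boxes are disjoint, so their occupation indicators $\xi_{z,j}$ are independent. By concavity of $1-e^{-y}$, their means lie in $[(1-\eta)p,(1+\eta)p]$.

Write the chosen location as $T_{z,j}=z+s_j+hU_{z,j}$. For an empty box, draw a fictitious $T_{z,j}$ from the normalized intensity on the box. Then all the $\xi_{z,j}$ and $U_{z,j}$ are independent of one another and of $Y$. Each $U_{z,j}$ has a density $1+\psi_{z,j}$ on $(-1/2,1/2)^d$, with $|\psi_{z,j}|\le4\eta$.

Let $\mathcal G$ be generated by all the $T_{z,j}$ and $Y(T_{z,j})$, and put $\Gamma_z=E[\gamma(W_z)\mid\mathcal G]$. By (4),

$$
\big|\Gamma_z-I_{\{Y(T_{z,j})\le x_j\ \text{for all }j\}}\big|\le\delta. \tag{5}
$$

*Variance.* Given $\mathcal G$, the $W_z$ are independent, so $E\operatorname{Var}(\bar\gamma_h\mid\mathcal G)\le G^2/M$.

Each $\Gamma_z$ is a function, bounded by 2, of the $k$ values in its window. The windows of $z=2Ri$ and $z'=2Ri'$ are at distance at least $R\|i-i'\|$. Given the locations, (ii) and the covariance inequality for bounded variables give

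$$
|\operatorname{Cov}(\Gamma_z,\Gamma_{z'}\mid T)|\le C(1+\|i-i'\|)^{-a}.
$$

The conditional means $E[\Gamma_z\mid T]$ are independent across $z$. Summing over pairs, we obtain $\operatorname{Var}\bar\gamma_h\le G^2/M+Cv_a(M)$.

*Bias.* By (5), stationarity and (iii),

$$
|E\gamma(W_z)-EP_x(hU_z)|\le\delta+Lh^\beta .
$$

Suppose $\eta>0$, and consider the expectation of $P_x(hU)$ when the $U_j$ are independent with densities $1+\theta\psi_{z,j}$. Each monomial of $P_x$ involves at most $q-1$ sites, so this expectation is a polynomial in $\theta$ of degree at most $q-1$. It is bounded by $1+L$ for $|\theta|\le1/(4\eta)$. By Markov's inequality for polynomials, its values at 0 and 1 differ by at most $4q^2(1+L)\eta$. When $\eta=0$ they coincide.

The value at $\theta=0$ is a polynomial in $h$ of degree at most $q-1$, with constant term $P_x(0)=F_s(x)$. The combination in step 4 removes its other terms. Hence the bias before truncation is at most

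$$
C\{\delta+Lh^\beta+(1+L)\eta\}. \tag{6}
$$

Truncation cannot increase the error. ∎

**Lemma 2** *The function $\gamma$ of step 3 satisfies the assumptions of Lemma 1 with $\delta=e^{-\sigma/2}+6G\eta$, where $G=1$ if $p\ge1/2$ and $G=e^{2\sigma/p}$ otherwise.*

*Proof* The case $w=0$ is exact, so let $w\ge1$ and $p_j=E\xi_j$. If $p\ge1/2$, then $|\gamma|\le1$ and the expectation in (4) is $\prod_j(1-p_j/p)$, whose modulus is at most $\eta$.

Let $p<1/2$. Then

$$
|\gamma(l)|\le p^{-l}P(\Lambda\ge l)\le2^{-l}E(2/p)^\Lambda\le2^{-l}G .
$$

If every $p_j$ equals $p$, the expectation is

$$
(1-p)^wE\sum_{l\le\Lambda}(-1)^l\binom wl=(1-p)^wE(-1)^\Lambda\binom{w-1}{\Lambda}=(1-p)^we^{-\sigma}\mathsf L_{w-1}(\sigma).
$$

Here $\mathsf L_{w-1}$ is the Laguerre polynomial, and $|\mathsf L_{w-1}(\sigma)|\le e^{\sigma/2}$ (Szegő 1975, (7.21.3)).

For general $p_j$, replace the means by $p$ one at a time. Since $E2^{-\xi_j}\le1-p/4$, each replacement changes the expectation by at most $\frac32\eta pG(1-p/4)^{w-1}$. The total is at most $6G\eta$, because $wy(1-y)^{w-1}\le1$ for $y\in[0,1]$. ∎

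To prove Theorem 1, note that (2) is trivial for bounded $\tau$. We may therefore assume $qh\le1/2$ and $\rho\log M\ge\tau/2$. Then $n\ge M/\log M$, so $e^{-n/6}\le C/M$. Also $e^{-\sigma}=\tau^{-2\beta/d}$.

If $p\ge1/2$ for the smallest box side, then $G=1$ for all sides, and (2) follows from the lemmas. Otherwise

$$
1>y:=\frac{g_-\rho h^d}2\ge\frac{8\beta}{d\kappa}\,\frac{\log\tau}{\log M},\qquad p\ge\frac y2 .
$$

It follows that $2\sigma/p\le\kappa\log M$, so $G\le M^\kappa$ for all sides. The inequality $y<1$ also gives $\tau^{2\beta/d}\le M^{1/2}$. Hence $G^2/M\le M^{-1/2}\le\tau^{-2\beta/d}$, and (2) follows again. ∎

## Appendix 2: Proof of Theorem 2

We use the two-point inequality (Tsybakov 2009, Chap. 2). If two admissible processes give data laws at total variation distance at most $1/2$, then $\mathcal R$ is at least $1/16$ of the squared difference of their targets. Revealing additional variables can only increase this distance.

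Our processes take a *low* value $\min_jx_j$ and a *high* value $1+\max_jx_j$. Thus $F_{s+v}(x)$ is the probability that all the displaced sites are low.

**Hard-core copies.** Take a bounded set $B$, a bounded symmetric set $E\supset B-B$, and $\omega\le1/|E|$. Let $\Pi$ be a Poisson process of intensity $\omega$ with independent, identically distributed marks. Retain $u\in\Pi$ if $u+E$ contains no other point of $\Pi$ (Matérn 1986). The retained points have intensity $\omega_0\in[\omega/e,\omega]$, and their *copies* $u+B$ are disjoint.

The value at $t$ will depend on $\Pi$ only through the marked points in $t-B+E$. The process is then strictly stationary, with range at most $\operatorname{diam}B+\operatorname{diam}E$. This will be at most $9R$, so (ii) holds.

**The process on a grid.** Let $h\le1/20$ and $\epsilon\in(0,1]$. Divide $\{1,\dots,2R\}^d$ into its $k$ residue classes modulo $R$. For $i$ in this set, put

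$$
B_i=i+[-h,h]^d\ \text{ if } i\equiv0,\qquad B_i=i+[-3h,3h]^d\ \text{ otherwise}.
$$

Take

$$
B=\bigcup_iB_i,\qquad E=\{-3R,\dots,3R\}^d+[-8h,8h]^d,\qquad \omega=\frac{\epsilon}{k(112h)^d}.
$$

Then $\omega|E|\le1$ and $\omega|B|\le\epsilon$. The mark of $u$ is a random set $S$ of residue classes, with law $Q$. The process is low on $u+B_i$ when $u$ is retained and the class of $i$ is not in $S$. It is high everywhere else.

Put $\psi=\omega_0(R+1)^d(2h)^d$, so that $c\epsilon\le\psi\le\epsilon$. We claim that

$$
F_{s+v}(x)=\psi\,Q(\emptyset)\ \text{ if }\|v\|\le h,\qquad F_{s+v}(x)\le\epsilon Q(\emptyset)+\epsilon^2\ \text{ if }\|v\|\le\tfrac14. \tag{7}
$$

Suppose first that one copy $u+B$ contains all the sites, with $j+v_j\in u+B_{i_j}$ for $j\in s$. Each integer vector $j-i_j$ is within $1/4+3h<1/2$ of $u$, so all of them equal one vector $y$. There are $(R+1)^d$ possible values of $y$. The $i_j$ run through all the residue classes, so the sites are all low exactly when $S=\emptyset$.

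For each $y$, exactly one site $j_0$ has $j_0-y\equiv0$, and $u$ must lie in $y+v_{j_0}+[-h,h]^d$. If $\|v\|\le h$, this condition is also sufficient, because the other boxes have half-side $3h$. This case therefore contributes at most $\psi Q(\emptyset)$, with equality when $\|v\|\le h$.

The other possibility is that the sites are all covered, but not by one copy. If $\|v\|\le h$, two copies containing sites would have $u-u'\in E$, which is excluded. In general, some $u+B$ contains the first site, and another $u'+B$ contains the first site missed by $u+B$. By the Mecke formula, the expected number of such pairs in $\Pi$ is at most $(\omega|B|)^2\le\epsilon^2$. This proves (7).

By (7), hypothesis (iii) holds with a constant polynomial whenever

$$
\epsilon Q(\emptyset)+\epsilon^2\le Lh^\beta. \tag{8}
$$

Reveal the positions of $\Pi$, but not the marks. The expected number of copies meeting $\lambda D_0$ is at most $C\omega\lambda^d\le CMh^{-d}$. Given these positions and the design, different copies are independent.

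**The term $1/M$.** Take $h=1/20$ and a constant $\epsilon$ with $2\epsilon\le Lh^\beta$. Let $S$ be empty with probability $1/2\pm cM^{-1/2}$, and the full set otherwise. For small $c$, the Kullback–Leibler divergence between the data laws is at most $1/2$, so Pinsker's inequality applies. The targets differ by a constant times $M^{-1/2}$. Hence $\mathcal R\ge c/M$.

**A reduction.** Call a class of the copy $u+B$ *sampled* if one of its boxes contains some $t_i$. Given two mark laws $Q_0,Q_1$, consider the total variation distance between the corresponding laws of $S\cap\{\text{sampled classes}\}$. Let $\Delta$ be its expectation over the design, maximized over $u$.

**Lemma 3** *There is a constant $C_0$ with the following property. Let $h\le1/20$, $Q_0(\emptyset)\ge h^{\beta/2}/8$ and $Q_1(\emptyset)=0$. If $h<M^{-1/(2\beta)}$ or $C_0M^{1+d/(2\beta)}\Delta\le1$, then $\mathcal R\ge ch^{2\beta}$.*

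*Proof* In the first case, use $\mathcal R\ge c/M$. Otherwise put $c_0=\min(L,1)/65$ and $\epsilon=c_0h^\beta/Q_0(\emptyset)$. Then $\epsilon\le8c_0h^{\beta/2}\le1$, and (8) holds for both laws. By (7), the targets differ by at least $ch^\beta$. Total variation is subadditive over independent copies, so the distance between the data laws is at most $CMh^{-d}\Delta\le CM^{1+d/(2\beta)}\Delta$. This is at most $1/2$ if $C_0\ge2C$. ∎

The number $X$ of sampled locations in a given copy is binomial, with

$$
EX\le12^dg_+\rho h^dk. \tag{9}
$$

**The second term.** Let $h^d=c_2\log\tau/\tau$ and $\theta=(\beta/4)\log(1/h)$. The constant $c_2\le1$ is taken small enough that $h\le1/20$ and $\theta\ge1$. By Lemma 3 we may assume $h\ge M^{-1/(2\beta)}$. Then

$$
\frac\beta{8d}\log\tau\le\theta\le\frac18\log M .
$$

On the unit disc, define

$$
f(z)=(1-z)^2\exp\Big(-\theta\,\frac{1+z}{1-z}\Big)=\sum_{w\ge0}f_wz^w .
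$$

Write $\|\phi\|_1$ for the sum of the moduli of the Taylor coefficients of $\phi$. By the Cauchy–Schwarz and Parseval relations, $\|\phi\|_1\le|\phi(0)|+2\sup|\phi'|$.

For $0<y\le1$ and $z'=1-y+yz$, the real part of $(1+z')/(1-z')$ is at least $1/y-1$. The factors multiplying the exponential in $f$ and $f'$ are bounded by 4 and $6\theta$, respectively. Therefore

$$
\|f(1-y+y\,\cdot)\|_1\le16\,\theta\,e^{\theta-\theta/y}. \tag{10}
$$

In particular $\|f\|_1\le16\theta$, and $\sum_wf_w=f(1^-)=0$. Since $f_0=e^{-\theta}$, the number $J=\|f\|_1/2$ lies in $[e^{-\theta},8\theta]$. Define probability laws $\pi_0(w)=f_w^+/J$ and $\pi_1(w)=f_w^-/J$.

Under $Q_i$, draw $w$ from $\pi_i$, throw $w$ balls independently and uniformly into the $k$ classes, and let $S$ be the set of occupied classes. Then $Q_1(\emptyset)=0$ and

$$
Q_0(\emptyset)\ge\frac{e^{-\theta}}{8\theta}\ge\frac{e^{-2\theta}}8=\frac{h^{\beta/2}}8 .
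$$

Suppose that a fraction $y>0$ of the classes is sampled. Given the number of balls falling in these classes, their positions have the same law under both hypotheses. The generating functions of that number differ by $f(1-y+yz)/J$. By (10), the total variation distance is at most $8e^{3\theta-\theta/y}$. If $y=0$, the distance is zero.

Put $y_0=c_1\theta/\log M$, with $c_1\le1$. By (9), $6EX\le y_0k$ once $c_2$ is small in terms of $c_1$. Chernoff's bound then gives $P(X\ge y_0k)\le2^{-y_0k}$. For $k\ge K_0\log^2M$, it follows that

$$
\Delta\le2^{-c_1K_0\log M}+8M^{3/8-1/c_1}.
$$

Choose $c_1$ small, then $K_0$ large and $c_2$ small. Lemma 3 applies for every $M\ge2$ and gives $\mathcal R\ge ch^{2\beta}$. ∎

## Appendix 3: Proof of Theorem 3

We use the following theorem on the approximate degree of the OR function (Buhrman et al. 1999; de Wolf 2008). For $0<\varepsilon\le1/3$, the least degree of a polynomial within $\varepsilon$ of $I_{\{w=0\}}$ on $\{0,\dots,k\}$ is of order $\min\{k,\sqrt{k\log(1/\varepsilon)}\}$, with absolute constants.

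Put $\ell=\log M$ and $m(y)=\min\{k,\sqrt{ky}\}$. The equation $y\,m(y)=\ell$ has the solution

$$
y_*=\max\{\ell/k,\ (\ell^2/k)^{1/3}\}.
$$

We must prove that $\log(1/\mathcal R)\asymp\max\{y_*,\log\ell\}$.

**Upper bound on the risk.** Theorem 1 gives $\log(1/\mathcal R)\ge c\log\ell$. It therefore suffices to treat the case $y:=c_1y_*\ge\log\ell$, where $c_1$ is a small constant. In this case $k\le\ell^2\le e^{2y}$. Take $h=e^{-y}$ and $\eta=0$, so that $p\ge ce^{-dy}$.

Choose a polynomial $\sum_{l\le m}b_l\binom wl$ within $e^{-y}$ of $I_{\{w=0\}}$, with $m\le k$ and $m\le Cm(y)$. Its coefficients are finite differences of values bounded by 2, so $|b_l|\le2^{l+1}$. In step 3, use

$$
\gamma(W)=\sum_{l\le m}b_l\,p^{-l}\binom Wl .
$$

For $W\sim\text{Bin}(w,p)$ we have $E\binom Wl=p^l\binom wl$, so (4) holds with $\delta=e^{-y}$. Furthermore,

$$
G\le4(2k/p)^m\le e^{Cy\,m(y)}\le M^{Cc_1}\le M^{1/4}
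$$

for small $c_1$. Since $y\le\ell$ and $n\ge cM$, Lemma 1 gives $\mathcal R\le Ce^{-cy}$. This argument does not use the grid structure.

**Lower bound on the risk.** If $k\ge K_0\ell^2$, Theorem 2 suffices. Otherwise take $h=e^{-y}$, with $y=C_1\max\{y_*,\log\ell\}$ and $C_1$ large.

Let $m$ be the least degree achieving the error $h^{\beta/2}$. Then $m\ge1$ and $m\ge c\,m(y)$. By duality, there is a vector $(f_0,\dots,f_k)$ with $\sum|f_w|=1$ and $f_0>h^{\beta/2}$ that is orthogonal to all polynomials of degree less than $m$.

Draw $w$ from $2f^+$ under $Q_0$, and from $2f^-$ under $Q_1$. Let $S$ be a uniformly chosen set of $w$ classes. Then $Q_0(\emptyset)>h^{\beta/2}$ and $Q_1(\emptyset)=0$.

Given $w$, the probability of any pattern on fewer than $m$ classes is a polynomial in $w$ of degree less than $m$. The two laws therefore agree on any such collection of classes. Since $k<K_0\ell^2$ and $\rho$ is bounded, (9) gives $EX\le e^{-y/2}$ for large $C_1$. Hence

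$$
\Delta\le P(X\ge m)\le(EX)^m\le e^{-cy\,m(y)}\le M^{-cC_1}.
$$

For large $C_1$, Lemma 3 gives $\mathcal R\ge ce^{-2\beta y}$. ∎

## Appendix 4: Proof of Theorem 4

For a box side $h$, put

$$
H=(\lambda/h)^d\min\{1,\rho h^d\}^k=\min\{(\lambda/h)^d,\ Nh^D\}.
$$

**Upper bound.** We may assume $h:=N^{-1/(2\beta+D)}\le1/2$, since otherwise the bound is trivial. Then $H\ge1$ and $1/H\le\lambda^{-d}+h^{2\beta}$.

Use the first $\nu$ observations without thinning. The event $\nu>n$ costs at most $C/n\le C(\lambda^{-d}+N^{-1})$. Replace each anchor $z$ by the anchors $z+hi$, with $i\in\{0,\dots,\lfloor1/(2h)\rfloor-1\}^d$. All the boxes remain disjoint and inside their windows.

Call an anchor *complete* if its $k$ boxes are occupied. For each complete anchor, record the rescaled offsets $U\in(-1/2,1/2)^{dk}$ of the chosen locations, and the indicator that no chosen value exceeds its threshold. Regress these indicators by least squares on the vector $\phi(U)$ of monomials of degree less than $\beta$. The estimator is the intercept truncated to $[0,1]$, or 0 if the regression is singular.

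Different anchors have independent designs, and the expected number of complete anchors is of order $H$. The density of $U$ is at least $(g_-/g_+)^k$. Thus $\Sigma=\sum\phi(U)\phi(U)^\top$ satisfies $E\Sigma\succeq cHI$, and its entries have variance at most $CH$. By Chebyshev's inequality, $\Sigma\succeq cHI/2$ outside an event of probability at most $C/H$.

When $\Sigma\succeq cHI/2$, the regression weights are bounded by $C/H$ and reproduce polynomials of degree less than $\beta$. Let $n_i$ be the number of complete anchors in window $i$. By (ii) and (iii), the mean squared error given the design is at most

$$
\frac C{H^2}\sum_{i,i'}n_in_{i'}\big\{h^{2\beta}+(1+\|i-i'\|)^{-a}\big\}.
$$

Now $En_in_{i'}\le C(H/M)^2+CI_{\{i=i'\}}H/M$. Taking expectations gives $C\{h^{2\beta}+v_a(M)+1/H\}$, as required.

**Lower bound.** For $h\le1/20$, use the hard-core copies of Appendix 2 with

$$
B_1=s_1+[-h,h]^d,\qquad B_j=s_j+[-3h,3h]^d\quad(j\ge2),
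$$

and with $B=\bigcup_jB_j$, $E=B-B$ and $\omega=k^{-2}(12h)^{-d}$. For $\theta\in[0,1]$, a mark $e\in\{0,1\}^k$ has probability $2^{-k}\{1+\theta(-1)^{e_1+\dots+e_k}\}$. On a retained $u+B_j$, the process is low if $e_j=0$ and high otherwise. At all remaining points its values are independent, each low with probability $1/2$.

Let $\|v\|\le1/4$. No two displaced sites share a box, and any $k-1$ coordinates of a mark are uniform. So, given the positions of $\Pi$, the $k$ values are independent and fair unless one copy contains all the sites.

If one copy does, then $s_j+v_j\in u+B_{\pi(j)}$ for a permutation $\pi$. Averaging over $j$ gives $\|u\|\le1/4+3h$. Hence $\|s_j-s_{\pi(j)}\|<1$, and $\pi$ is the identity. As in the proof of (7),

$$
F_{s+v}(x)=2^{-k}\{1+\theta\psi(v)\},\qquad 0\le\psi(v)\le1,
$$

with $\psi(v)=\omega_0(2h)^d\ge c$ for $\|v\|\le h$. Thus (iii) holds if $\theta\le Lh^\beta$.

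Compare this process with the one having $\theta=0$, and reveal the positions of $\Pi$. Only copies with all $k$ boxes occupied contribute to the Kullback–Leibler divergence, and each contributes at most $\theta^2$. Their expected number is at most $CH$. Taking $\theta=c\min\{h^\beta,H^{-1/2}\}$ gives

$$
\mathcal R\ge c\min\{h^{2\beta},1/H\}.
$$

The choices $h=1/20$ and $h=\min\{1/20,N^{-1/(2\beta+D)}\}$ yield the two terms. ∎

## Appendix 5: Proof of Theorem 5

Fix one of the $q$ box sides and use the notation of Lemma 1, with $\eta=0$. Suppose first that the $m$ vectors $(Y(T_{z,j}))_{j\le k}$ are independent given the locations. The random functions $x\mapsto\gamma(W_z(x))$ are then independent and bounded by $G$.

As $x$ varies, the vector $(\gamma(W_z(x)))_z$ takes at most $(m+1)^k$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$
E\sup_x|\bar\gamma_h(x)-E\bar\gamma_h(x)|^2\le CG^2\,\frac{k\log m}m=\frac{CG^2}{M_*}.
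$$

Under the actual law, $E\bar\gamma_h(x)$ is unchanged. The expectation of the squared supremum, truncated at 1, increases by at most $b$.

The bias bound (6) is uniform in $x$. Since $M_*\le M$, the final computation of Appendix 1 applies with $M_*$ and $\tau_*$ in place of $M$ and $\tau$. This proves the stated bound for $\hat F_s$.

It remains to treat the projection. Let $\mathcal X_j$ consist of the values chosen in the boxes with index $j$, together with one larger point. Given a random vector with distribution function $H$, round its $j$th coordinate up to the nearest chosen value, or send it to the extra point if it exceeds them all.

The distribution function of the rounded vector at $x$ equals $H(x')$, where $x'_j$ is $+\infty$ if $x_j$ is at least the extra point. Otherwise $x'_j$ is the largest chosen value not exceeding $x_j$, or $-\infty$ if there is none. Since $\hat F_s(x')=\hat F_s(x)$, with infinite arguments understood as limits, rounding does not increase the distance to $\hat F_s$.

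The minimum is therefore attained by a law on the finite set $\prod_j\mathcal X_j$, and finding it is a linear program. Comparing the minimizer with $H=F_s$ gives

$$
\sup_x|\tilde F_s(x)-F_s(x)|\le2\sup_x|\hat F_s(x)-F_s(x)| .\qquad ∎
$$
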